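# Voting on the Structural Dimension in Federated Sliced Inverse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated sliced inverse regression selects the dimension of the central subspace by a vote among clients. The existing guarantee requires each client to be consistent on its own. We ask how many clients are needed when none is, and whether anything does better than a vote. Suppose each client has $n$ observations of $d$ covariates, the signal eigenvalues are of order $\lambda$, and the dimension is at most $r$. Put $L=\max\{1,d/(n\lambda)^2\}$. For symmetric sub-Gaussian noise, the best vote needs order $L^r$ clients, whereas pooled data need order $L$. The best one-round protocol with $b$ bits per client needs order $\min\{L^r,L\max(1,d/b)\}$ clients. Thus, when link functions differ across clients, a message of $d/L^{r-1}$ bits is worth no more than one vote. These upper and lower bounds are non-asymptotic and match without logarithmic factors.

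## 1 Introduction

Federated learning is most useful when no participant has enough data to solve the problem alone. A group of hospitals, for instance, may each record thousands of measurements on a few dozen patients. Before they estimate a common low-dimensional structure, they must agree on its dimension.

In sufficient dimension reduction, a response $y$ depends on $\mathbf x\in\mathbb R^d$ only through its projection on a central subspace of dimension $K$. Sliced inverse regression (SIR) [1] finds this subspace from $\mathbf T=\operatorname{cov}(\mathbb E[\mathbf x\mid y])$. Under the linear and coverage conditions, $K$ is the rank of $\mathbf T$.

Cui, Zhao, Xu and Cheng [2] introduced federated sparse SIR, in which clients share a central subspace but have their own link functions. Each client estimates $K$ by a Bayesian information criterion (BIC), and the server takes the mode. Their Corollary 1 proves consistency for $d=o(\sqrt n)$ by using the consistency of every local estimate. It leaves open whether a vote can establish something that no voter knows.

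Several lines of work are close to this question.

- Shen, Lu and Lin [3] take a median of rank estimates computed from parallel sketches.
- Sample eigenvalues remain informative below the spectral threshold [4]. Jung, Chung and Lee [5] use this to distinguish ranks from one matrix whose spikes have a known common size.
- Niu, Su, Xu and Yang [6] give minimax rates for a shared subspace of known dimension. In our notation these contain the term $(L/m)^{1/2}$ for $m$ clients.
- The closest work is by Szabó, Vuursteen and van Zanten [7], following [8]. They test whether a Gaussian mean common to all clients is zero. With $b$ bits and shared randomness, order $\min\{L,\sqrt{L\max(1,d/b)}\}$ clients are necessary and sufficient. Rotation-invariant messages are studied for the same problem in [9].

Our problem has unknown signal sizes under both hypotheses, and a signal that changes from client to client. We obtain the following orders.

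| Information at the server | Number of clients needed |
|---|---|
| All data | $L$ |
| One vote per client | $L^r$ |
| All data, privately rotated by each client | $L^r$ |
| One message of $b$ bits per client | $\min\{L^r,\;L\max(1,d/b)\}$ |

We also show that extra rounds do not improve on the vote when $b^2\le d/L^{r-1}$.

The upper bounds use mixed discriminants [10], unbiased cycle statistics as in [11], independent replicas as in [6], and shared random projections as in [7, 8]. The lower bounds use Chebyshev moment matching, as in [11], and a decoupling inequality proved here. Two-party relatives of that inequality appear in [12, 13].

Section 2 sets up the problem and gives the algorithms. Section 3 states the results, and Section 4 discusses their limits. Proofs are in the appendices.

## 2 Learning Scenario

There are $m$ independent clients. Client $i$ holds $n$ independent pairs $(\mathbf x,y)$ from a law $\mathcal D_i$. The response has already been sliced, so $y\in[H]=\{1,\dots,H\}$. Write $p_{ih}$ and $\boldsymbol\mu_{ih}$ for the slice probabilities and means, $\boldsymbol\mu_i$ for the overall mean, and
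$$\mathbf T_i=\sum_h p_{ih}(\boldsymbol\mu_{ih}-\boldsymbol\mu_i)(\boldsymbol\mu_{ih}-\boldsymbol\mu_i)^{\mathrm T}.$$
For matrices, $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ are the Frobenius, nuclear and operator norms, and $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A^{\mathrm T}\mathbf B)$. For random variables, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Coordinate vectors are denoted by $\mathbf e_h$.

### 2.1 Problem Formulation

The matrices $\mathbf T_i$ have a common range $\mathcal T$ of unknown dimension $K\in\{0,\dots,r\}$, where $r\ge1$. We are given lower bounds $\lambda$ on their nonzero eigenvalues and $p_0$ on the slice probabilities. Put
$$\tau=n\lambda,\qquad L=\max(1,d/\tau^2).$$
We compare four kinds of protocol. Clients may use private randomness in all of them.

1. **Vote.** Every client applies the same rule to its sample and names an element of $\{0,\dots,r\}$. The server returns the mode, breaking ties uniformly. This is the scheme of [2] with an arbitrary local rule.
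2. **One round.** Each client sends at most $b$ bits. The rules may differ between clients and may use shared randomness. The server's rule is arbitrary. The case $b=\infty$ means pooling.
3. **Private mask.** Client $i$ sends all pairs $(\mathbf P_i\mathbf x,y)$, where $\mathbf P_i$ is its own secret Haar orthogonal matrix. The server can then compute, for example, all eigenvalues of every local SIR matrix.
4. **Many rounds.** Bits are broadcast one at a time. Earlier bits and shared randomness determine the next speaker. Each client sends at most $b$ bits in total.

### 2.2 Determinant Statistics

For $a\times q$ matrices $\mathbf X_1,\dots,\mathbf X_{2k}$, let $\mathbf W_l=\mathbf X_{2l-1}^{\mathrm T}\mathbf X_{2l}$ and define
$$D_k(\mathbf X_1,\dots,\mathbf X_{2k})=\frac1{k!}\sum_{\pi}\operatorname{sgn}(\pi)\prod_{\text{cycles }(l_1\cdots l_s)\text{ of }\pi}\operatorname{tr}(\mathbf W_{l_1}\cdots\mathbf W_{l_s}),$$
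where $\pi$ runs over the permutations of $[k]$. This form is linear in each argument.

If $\mathbf W_l=\mathbf u_l\mathbf u_l^{\mathrm T}$, then $k!D_k$ is the Gram determinant of the $\mathbf u_l$. By multilinearity, $D_k$ is therefore monotone in positive semidefinite $\mathbf W_l$. It equals $\binom Kk$ when all $\mathbf W_l$ are the same orthogonal projection of rank $K$. Consequently, if the $\mathbf W_l$ are positive semidefinite with a common $K$-dimensional range and nonzero eigenvalues at least $t$, then
$$D_k\ge t^k\quad(k\le K),\qquad D_k=0\quad(k>K).\tag{1}$$

Client $i$ splits its sample into $2r$ disjoint blocks, each with $n_0=\lfloor n/(4r)\rfloor$ pairs of observations. From block $l$ it forms the $H\times d$ matrix
$$\mathbf X_{il}=\frac1{2\sqrt{n_0}}\sum_{\text{pairs}}(\mathbf e_y-\mathbf e_{y'})(\mathbf x-\mathbf x')^{\mathrm T}.$$
The mean $\mathbf F_i$ of this matrix has rows $\sqrt{n_0}\,p_{ih}(\boldsymbol\mu_{ih}-\boldsymbol\mu_i)^{\mathrm T}$. Hence
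$$n_0p_0\mathbf T_i\preceq\mathbf F_i^{\mathrm T}\mathbf F_i\preceq n_0\mathbf T_i.\tag{2}$$
The client's evidence for $K\ge k$ is
$$S_{ik}=D_k(\mathbf X_{i1},\dots,\mathbf X_{i,2k})/(\tau\sqrt L)^k.$$

### 2.3 Algorithms

The first algorithm uses a function $\psi:\mathbb R\to[-1,1]$, a scale $\eta\le1$ and thresholds $\delta_k\le1$.

**Algorithm 1 (determinant vote).**

1. Client $i$ computes $g_j=\sum_{k=1}^j\{\psi(\eta S_{ik})-\eta\delta_k/2\}$ for $j=0,\dots,r$, and their average $\bar g$.
2. It votes for $j$ with probability $\frac1{r+1}\{1+(g_j-\bar g)/(2r)\}$.
3. The server returns the mode.

The second algorithm uses a dithered one-bit quantizer. Given a fresh, shared, standard Cauchy variable $\theta$, a client sends $1\{x>\theta\}$. The server forms $\mathcal Q(x)=\pi(1+\theta^2)(1\{x>\theta\}-1\{0>\theta\})$. Direct integration gives
$$\mathbb E\mathcal Q(x)=x,\qquad \mathbb E\mathcal Q(x)^2=\pi(|x|+|x|^3/3).\tag{3}$$

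**Algorithm 2 (determinant sketch, for $b\ge2Hr$).**

1. Let $q=\min(d,\lfloor b/(2H)\rfloor)$. Draw a shared, uniformly random $d\times q$ matrix $\mathbf R$ with orthonormal columns.
2. Client $i$ sends $\mathcal Q(\mathbf X_{i1}\mathbf R)$ and $\mathcal Q(\mathbf X_{i2}\mathbf R)$, quantized entrywise.
3. The server forms $r$ groups of $m_0=\lfloor m/r\rfloor$ clients. In group $l$, it stacks the first matrices vertically into $\mathbf Z_{2l-1}$ and the second into $\mathbf Z_{2l}$.
4. It returns the number of $k\in[r]$ with $D_k(\mathbf Z_1,\dots,\mathbf Z_{2k})>\frac12(c_1m_0\tau q/d)^k$.

### 2.4 Hyper-parameter Selection

Take $\delta_k=\{p_0/(8r)\}^rL^{-k/2}$. For symmetric noise, take $\psi=\sin$ and a small constant $\eta$. Otherwise let $\psi$ clip to $[-1,1]$ and take $\eta=c/\log^r(eL)$. The constant $c_1$ is fixed in Appendix C.

## 3 Theoretical Studies

We work under the following conditions.

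- **(C1)** The $\mathbf T_i$ have a common range of dimension $K\le r$.
- **(C2)** Their nonzero eigenvalues lie in $[\lambda,\kappa\lambda]$, where $0<\lambda\le1$.
- **(C3)** For all $i,h,\mathbf v$, we have $p_{ih}\ge p_0$ and $\mathbb E_i[e^{\mathbf v^{\mathrm T}(\mathbf x-\boldsymbol\mu_{ih})}\mid y=h]\le e^{\|\mathbf v\|^2/2}$.
- **(C4)** $H\ge r+1$, $0<p_0\le1/H$, $\kappa\ge3r^2$, $d\ge400r^2$ and $n\ge4r$.
- **(C5)** Given $y=h$, the law of $\mathbf x-\boldsymbol\mu_{ih}$ is symmetric about zero.

Condition (C1) holds in the model of [2] when the slices cover the central subspace at every client. Condition (C2) fixes the signal strength, and (C3) permits unknown noise covariances. Some lower bound on $\kappa$ is needed in (C4), because for $\kappa$ near one the trace already determines the rank. Condition (C5) serves only to remove a logarithm for votes.

Constants $c,C,L_0$, and those implicit in $\asymp$, depend only on $r,H,p_0,\kappa$.

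The first lemma shows that each client has a small advantage over guessing.

**Lemma 1.** *Assume (C1)–(C4). Then $\mathbb ES_{ik}\ge\delta_k$ for $k\le K$, $\mathbb ES_{ik}=0$ for $k>K$, and $\|S_{ik}\|_p\le Cp^r$ for $p\ge2$. With the choices of Section 2.4, using the sine only under (C5),*
$$|\mathbb E\psi(\eta S_{ik})/\eta-\mathbb ES_{ik}|\le\delta_k/4.$$

We next describe the laws used in the lower bounds. For $j\in\{0,1\}$, let $\boldsymbol\Lambda_j$ be diagonal with entries
$$a_{jl}=2r^2\sin^2\frac{(2l+j)\pi}{2r},\qquad l=0,\dots,r-1.$$
Its rank is $r-1+j$, and its nonzero entries lie in $[2,2r^2]$. Fix $\mathbf c_1,\dots,\mathbf c_H\in\mathbb R^r$ with $\sum_h\mathbf c_h=0$ and $\sum_h\mathbf c_h\mathbf c_h^{\mathrm T}=H\mathbf I_r$. For $\boldsymbol\Xi\in\mathbb R^{d\times r}$ and an orthogonal $r\times r$ matrix $\mathbf O$, let $y$ be uniform on $[H]$ and
$$\mathbf x=(\lambda/d)^{1/2}\,\boldsymbol\Xi\boldsymbol\Lambda_j^{1/2}\mathbf O\mathbf c_y+\mathbf z,\qquad \mathbf z\sim N(0,\mathbf I_d)\text{ independent of }y.\tag{4}$$
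Here $\mathbf T=\lambda\boldsymbol\Xi\boldsymbol\Lambda_j\boldsymbol\Xi^{\mathrm T}/d$ and $\operatorname{cov}(\mathbf x)=\mathbf I+\mathbf T$. The central subspace is the range of $\mathbf T$. The component of $\mathbf x$ orthogonal to it is independent noise, so the linear condition holds. Changing $\mathbf O$ changes the link but preserves both matrices.

**Lemma 2.** *Let $\mathbf O$ be Haar distributed. Independently, let $\boldsymbol\Xi$ be either standard Gaussian or uniform subject to $\boldsymbol\Xi^{\mathrm T}\boldsymbol\Xi=d\mathbf I_r$. Let $\bar P_j$ be the resulting law of one client's sample from (4). If $L\ge L_0$, then $\chi^2(\bar P_1\,\|\,\bar P_0)\le CL^{-r}$.*

This would give the bound $L^r$ if every client had its own $\boldsymbol\Xi$. The next lemma shows that short messages cannot reveal whether $\boldsymbol\Xi$ is shared.

**Lemma 3.** *Let $\xi,z_1,\dots,z_m$ be standard Gaussian vectors in $\mathbb R^{d'}$ and let $\zeta_i$ be uniform signs, all independent. For $0<\epsilon\le1/2$, give client $i$ the input*
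$$Y_i=\zeta_i(\sqrt\epsilon\,\xi+\sqrt{1-\epsilon}\,z_i).$$
*Let $\mathbb P$ be the law of a protocol's transcript, including the shared randomness. Let $\mathbb P^{\rm ind}$ be its law when each client has an independent copy of $\xi$. With an absolute constant $C$:*

*(a) For one-round protocols, $\mathrm{TV}(\mathbb P,\mathbb P^{\rm ind})\le C\{m\epsilon^2\min(b,d')\}^{1/4}$.*

*(b) For many-round protocols, $\mathrm{TV}(\mathbb P,\mathbb P^{\rm ind})\le C(m\epsilon^2b^2)^{1/2}$.*

Say that a protocol *succeeds* if it returns $K$ with probability at least $3/4$ for all laws satisfying the stated conditions. Let $m_{\rm vote}$, $m_b$, $m_{\rm mask}$ and $m_b^{\rm many}$ be the least $m$ for which a protocol of the respective kind succeeds.

**Theorem 4.** *Assume (C1)–(C4), and let $1\le b\le\infty$.*

*(a) $cL^r\le m_{\rm vote}\le CL^r\log^{2r}(eL)$. If (C5) is also assumed, then $m_{\rm vote}\asymp L^r$.*

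*(b) $m_b\asymp\min\{L^r,\;L\max(1,d/b)\}$.*

*(c) $m_{\rm mask}\asymp L^r$.*

*(d) $m_b^{\rm many}\ge c\min\{L^r,\;L\max(1,d/b^2)\}$.*

*All lower bounds hold within model (4), with the same covariance matrix and the same $\mathbf T_i$ at every client. The lower bound in (a) holds even for identically distributed clients.*

Under (C5), the determinant vote is therefore rate-optimal among one-round protocols with $b\le d/L^{r-1}$. It is rate-optimal among many-round protocols with $b^2\le d/L^{r-1}$. By (c), no use of local eigenvalues, including BIC, needs fewer than order $L^r$ clients.

For example, take $r=3$, $\lambda=1$ and $n=d^{0.4}$. Pooling needs order $d^{0.2}$ clients and voting needs order $d^{0.6}$. Allowing each client a message of $d^{0.6}$ bits leaves the requirement at order $d^{0.6}$.

**Remark 1.** It is the difference between links that makes voting optimal. For identical clients, the $H\times H$ matrices $\mathbf X_{i1}\mathbf X_{i2}^{\mathrm T}/(\tau\sqrt L)$ have entries with bounded third moments. Their common mean has rank $K$ and nonzero eigenvalues at least $cL^{-1/2}$. By (3), one quantized entry per client then determines $K$ with $CL$ clients, although a vote still needs $cL^r$.

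## 4 Discussions & Conclusions

A vote can find the structural dimension at any fixed local sample size $n\ge4r$. Its cost is the $r$-th power of the cost of pooling, and under concept shift only long messages avoid that cost.

Several questions remain. For many rounds, the lower bound has $d/b^2$ where the upper bound has $d/b$. For votes with asymmetric noise, a logarithmic gap remains. Our procedures use $\lambda$, and we have not optimized the dependence on $r$ and $H$. We also impose no sparsity, which may lower the number of clients required.

## Appendix A Proof of Lemma 1

### A.1 A moment inequality

Let $\mathbf E_1,\dots,\mathbf E_{2k}$ be independent centered $a\times q$ matrices. Suppose that, for some $p\ge2$, we have $\|\langle\mathbf A,\mathbf E_j\rangle\|_p\le\sigma\|\mathbf A\|_{\rm F}$ for all $\mathbf A$. Let $\mathbf M_j$ be fixed matrices with $\|\mathbf M_j\|_*\le\phi$. For $J\subseteq[2k]$, let $D^J$ be $D_k$ evaluated at $\mathbf M_j$ for $j\in J$ and at $\mathbf E_j$ elsewhere. We claim that
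$$\|D^J\|_p\le\phi^{|J|}\nu^{2k-|J|},\qquad \nu=\sigma(aq)^{1/4}.\tag{5}$$

A multilinear form in $s$ of the $\mathbf E_j$, with coefficient tensor $\mathbf A$, has $L_p$ norm at most $\sigma^s\|\mathbf A\|_{\rm F}$. This follows by induction: condition on all but one matrix, and then use Minkowski's inequality in $L_{p/2}$.

By the singular value decomposition, it suffices to treat $\mathbf M_j=\mathbf u_j\mathbf v_j^{\mathrm T}$ with unit vectors. Fix a permutation in the definition of $D_k$. In its term, each matrix shares its row index with exactly one other matrix, and likewise its column index.

The coefficient tensor of the $s=2k-|J|$ random matrices is then a tensor product. An index shared by two random matrices contributes an identity matrix. Any other index contributes a unit vector or a scalar of modulus at most one. There are at most $s/2$ row identities and $s/2$ column identities, so the norm is at most $(aq)^{s/4}$. This proves (5).

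### A.2 Means, moments and bias

The blocks are independent, so $\mathbb ED_k=D_k(\mathbf F_i,\dots,\mathbf F_i)$. The claims about the mean follow from (1), (2) and $n_0\ge n/(8r)$.

By (C2) and (C3), $\|\boldsymbol\mu_{ih}-\boldsymbol\mu_i\|^2\le\kappa\lambda/p_0\le C$. Hence $\langle\mathbf A,(\mathbf e_y-\mathbf e_{y'})(\mathbf x-\mathbf x')^{\mathrm T}\rangle$ has sub-Gaussian norm at most $C\|\mathbf A\|_{\rm F}$. Summing over independent pairs gives
$$\|\langle\mathbf A,\mathbf X_{il}-\mathbb E\mathbf X_{il}\rangle\|_p\le C\sqrt p\,\|\mathbf A\|_{\rm F},\qquad \|\mathbb E\mathbf X_{il}\|_*\le C\sqrt\tau.\tag{6}$$
Both bounds also hold conditionally on the labels, with the conditional mean in place of the mean.

Divide every matrix by $(\tau\sqrt L)^{1/2}$, and note that $\tau\sqrt L\ge\sqrt d$. Then (5) applies with $\phi\le CL^{-1/4}$ and $\nu\le C\sqrt p$. Thus $\|S_{ik}\|_p\le(\phi+\nu)^{2k}\le Cp^r$.

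For clipping, the bias is at most $\eta^{p-1}\mathbb E|S_{ik}|^p\le Cp^r(C\eta p^r)^{p-1}$. Take $p$ to be a large multiple of $\log(eL)$ and $\eta=1/(eCp^r)$. The bias is then at most $\delta_r/4\le\delta_k/4$.

Under (C5), condition on the labels and write the normalized matrices as $\mathbf M_j+\mathbf E_j$, with independent symmetric $\mathbf E_j$. For $t\in[0,1]^{2k}$ put
$$S(t)=D_k(t_1\mathbf M_1+\mathbf E_1,\dots,t_{2k}\mathbf M_{2k}+\mathbf E_{2k}),\qquad \Phi(t)=\mathbb E\sin(\eta S(t))/\eta.$$
If some $t_j=0$, replacing $\mathbf E_j$ by $-\mathbf E_j$ shows that $\Phi(t)=0$. Therefore $\Phi(1,\dots,1)$ is the integral over the cube of
$$\partial_1\cdots\partial_{2k}\Phi=\sum_{\mathcal B}\eta^{|\mathcal B|-1}\,\mathbb E\Big[\sin^{(|\mathcal B|)}(\eta S)\prod_{J\in\mathcal B}\partial_JS\Big],$$
where $\mathcal B$ runs over the partitions of $[2k]$.

By (5), $\|\partial_JS\|_{2k}\le CL^{-|J|/4}$. Hölder's inequality bounds each term with $|\mathcal B|\ge2$ by $C\eta L^{-k/2}$. The remaining term is $D_k(\mathbf M_1,\dots,\mathbf M_{2k})\,\mathbb E\cos(\eta S)$. Its first factor is the conditional mean of $S_{ik}$ and has modulus at most $CL^{-k/2}$. Its second factor is within $C\eta$ of one. Averaging over the labels, the bias is at most $C\eta L^{-k/2}$, which is at most $\delta_k/4$ for small $\eta$. ∎

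## Appendix B Proofs of Lemmas 2 and 3

Norms and densities of functions in this appendix refer to standard Gaussian measure. Let $U_tf(x)=\mathbb Ef(\sqrt t\,x+\sqrt{1-t}\,z)$ for $0\le t\le1$. This operator is self-adjoint and multiplies Hermite polynomials of degree $k$ by $t^{k/2}$. We use two published inequalities.

- **Hypercontractivity [14].** $\|U_tf\|_{p'}\le\|f\|_p$ if $1\le p\le p'$ and $t(p'-1)\le p-1$.
- **Reverse hypercontractivity [15].** For $f\ge0$, $\|U_tf\|_{p'}\ge\|f\|_p$ if $p'\le p<1$ and $t(1-p')\le1-p$. Here $\|f\|_0=\exp\mathbb E\log f$.

For probability densities $v_0,v_1$, they imply
$$\mathbb E\frac{(U_{1/6}v_1-U_{1/6}v_0)^2}{U_{1/6}v_0}\le\frac{\|U_{1/6}(v_1-v_0)\|_4^2}{\|U_{1/6}v_0\|_{-2}}\le\frac{\|v_1-v_0\|_2^2}{\|v_0\|_{1/2}}\le\|v_1-v_0\|_2^2\,\|v_0\|_2^2.\tag{7}$$
The last step uses $1=\mathbb Ev_0\le(\mathbb Ev_0^{1/2})^{2/3}(\mathbb Ev_0^2)^{1/3}$. Also, if $0\le g\le1$ has mean $\bar g$, then
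$$\|U_tg\|_2^2\le\|g\|_{1+t}^2\le\bar g^{\,2-2t}.\tag{8}$$

In model (4), the $d\times n$ covariate matrix of a client is $\boldsymbol\Xi\mathbf G+\mathbf Z$. Here $\mathbf Z$ is standard Gaussian and, since $\|\mathbf c_h\|^2\le H$,
$$\mathbf G=(\lambda/d)^{1/2}\boldsymbol\Lambda_j^{1/2}\mathbf O(\mathbf c_{y_1},\dots,\mathbf c_{y_n}),\qquad \|\mathbf G\|_{\rm op}^2\le\epsilon_0:=2r^2H\tau/d.\tag{9}$$

### B.1 Proof of Lemma 2

The labels have the same law for both values of $j$, so we condition on them. Let $\mathbf M_j=\sqrt6\,\boldsymbol\Xi\mathbf G$, and let $v_j$ be the density of $\mathbf M_j+\mathbf Z$. The density of $\bar P_j$ is $U_{1/6}v_j$. With primes denoting independent copies,
$$\langle v_j,v_l\rangle=\mathbb Ee^{\langle\mathbf M_j,\mathbf M_l'\rangle}=\sum_{k\ge0}\frac{\langle\mathbb E\mathbf M_j^{\otimes2k},\mathbb E\mathbf M_l^{\otimes2k}\rangle}{(2k)!}.\tag{10}$$
Odd moments vanish by symmetry. The following bound gives convergence.

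Decomposing $\mathbf G'\mathbf G^{\mathrm T}$ writes $\langle\boldsymbol\Xi\mathbf G,\boldsymbol\Xi'\mathbf G'\rangle$ as a sum of $r$ terms $s\langle\boldsymbol\Xi\mathbf u,\boldsymbol\Xi'\mathbf w\rangle$, with $0\le s\le\epsilon_0$ and unit vectors $\mathbf u,\mathbf w$. For the Gaussian prior, each inner product has $2k$-th moment at most $\{(2k-1)!!\}^2d^k\le(2k)!\,d^k$. For the uniform prior the moment is smaller, by Jensen's inequality applied to the radii. Minkowski's inequality gives
$$\|\mathbb E\mathbf M_j^{\otimes2k}\|_{\rm F}^2=\mathbb E\langle\mathbf M_j,\mathbf M_j'\rangle^{2k}\le(2k)!\,\omega^k,\qquad \omega=36r^2\epsilon_0^2d.$$
For $L\ge L_0$, we have $\omega=C/L\le1/2$.

Each entry of $\mathbb E\mathbf M_j^{\otimes2k}$ is a homogeneous polynomial of degree $2k$ in the $\sqrt{a_{jl}}$, and the polynomial does not depend on $j$. Sign changes and permutations of its variables can be absorbed into $\boldsymbol\Xi$ and $\mathbf O$. It is therefore a symmetric polynomial of degree $k$ in the $a_{jl}$, and hence a function of their first $k$ power sums.

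For $s<r$, the sum $\sum_la_{jl}^s$ does not depend on $j$. Indeed, it sums a trigonometric polynomial of degree $s$ over $r$ equally spaced points of the circle, so only the constant term survives. The moment tensors thus agree for $k<r$.

Now (10) gives $\|v_0\|_2^2\le2$ and $\|v_1-v_0\|_2^2\le4\sum_{k\ge r}\omega^k\le8\omega^r$. By (7), $\chi^2(\bar P_1\,\|\,\bar P_0)\le16\omega^r$. ∎

### B.2 Proof of Lemma 3(a)

Condition on the shared randomness. We may take $b$ finite, since the case $b=\infty$ follows by refining finite partitions of the inputs. Put $\beta=\min(b,d')$ and $\alpha=m\epsilon^2\beta$. We may also assume $m\ge2$ and $\alpha\le1/100$.

**One client.** Let $g_w(x)$ be the probability of message $w$ on input $\zeta x$, averaged over the sign $\zeta$. This function is even. Discard messages with $\bar g_w=0$, and put $g_w^\circ=g_w-\bar g_w$. It has only Hermite degrees at least two. Define
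$$Af=\sum_w\bar g_w^{-1}\langle g_w^\circ,f\rangle g_w^\circ.$$
The number $\langle f,Af\rangle$ is the variance of the conditional mean of $f$ given the message. Hence $0\preceq A\preceq I$.

Let $A_{kl}$ be the block of $A$ between Hermite degrees $k$ and $l$, and put
$$\chi(t)=\sum_{k\ge2}t^k\operatorname{tr}A_{kk}=\sum_w\bar g_w^{-1}\|U_tg_w\|_2^2-1.$$
For $t\le1/2$, (8) gives $1+\chi(t)\le\sum_w\bar g_w^{1-2t}\le e^{2bt}$. Counting Hermite polynomials gives $1+\chi(t)\le(1-t)^{-d'}\le e^{2d't}$. Thus $\chi(1/(2\beta))\le2$, and since the series starts at degree two,
$$\chi(t)\le8\beta^2t^2\qquad(t\le1/(2\beta)).\tag{11}$$

For $s,t\in[0,1]$ we have $s^kt^l+s^lt^k\le(st)^k+(st)^l$. The symmetry of $A$ and $A^2\preceq A$ then give the Hilbert–Schmidt bound
$$\|U_sAU_t\|_{\rm HS}^2=\sum_{k,l}s^kt^l\|A_{kl}\|_{\rm HS}^2\le\sum_k(st)^k\operatorname{tr}(A^2)_{kk}\le\chi(st).\tag{12}$$

Define
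$$f_{\xi'}=\sum_w\bar g_w^{-1}(U_\epsilon g_w^\circ)(\xi')\,g_w^\circ,\qquad \Gamma(\xi,\xi')=(U_\epsilon f_{\xi'})(\xi).$$
The kernel $\Gamma$ is positive semidefinite, is at least $-1$, and has mean zero in $\xi$. Also, $\mathbb E\Gamma(\xi,\xi)=\chi(\epsilon)$.

Let $\bar p=\min(m,\lfloor1/\epsilon\rfloor)\ge2$ and $\rho(\xi')=\|U_{\bar p\epsilon}f_{\xi'}\|_2/\bar p$. For $2\le p\le\bar p$,
$$\|\Gamma(\cdot,\xi')\|_p\le\|U_{p\epsilon}f_{\xi'}\|_2\le p\,\rho(\xi').\tag{13}$$
The first step is hypercontractivity. The second holds because $f_{\xi'}$ has degrees at least two. Since $\bar p\epsilon^2\beta\le\alpha$, (11) and (12) give
$$\mathbb E\rho^2=\|U_{\bar p\epsilon}AU_\epsilon\|_{\rm HS}^2/\bar p^2\le8\beta^2\epsilon^4.\tag{14}$$

**All clients.** Attach the index $i$ to these objects. Let $\ell_\xi$ be the likelihood ratio of the messages given $\xi$, relative to $\mathbb P^{\rm ind}$. For a set $\mathcal G$, put $\tilde\ell=\mathbb E_\xi[1_{\mathcal G}(\xi)\ell_\xi]$. Then
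$$\mathbb E^{\rm ind}\tilde\ell=\Pr(\mathcal G),\qquad \mathbb E^{\rm ind}\tilde\ell^2=\mathbb E\Big[1_{\mathcal G}(\xi)1_{\mathcal G}(\xi')\prod_i\{1+\Gamma_i(\xi,\xi')\}\Big].$$
By (14) and Markov's inequality, $\mathcal G_1=\{\sum_i\rho_i\le\sqrt\alpha\}$ has probability at least $1-3\sqrt\alpha$.

*Case $\bar p=m$.* Take $\mathcal G=\mathcal G_1$. The product is nonnegative, so we may drop the indicator of $\xi$. Expand the product and apply Hölder's inequality and (13). For $\xi'\in\mathcal G$,
$$\mathbb E_\xi\prod_i(1+\Gamma_i)\le1+\sum_{p=2}^m\frac{p^p}{p!}\Big(\sum_i\rho_i(\xi')\Big)^p\le1+\sum_{p\ge2}(e\sqrt\alpha)^p.$$

*Case $\bar p<m$.* Now $m\epsilon>1$, so $\beta\epsilon<\alpha$. By (11),
$$\mathbb E\sum_i\Gamma_i(\xi,\xi)\le8\alpha\beta\le16\alpha^2\bar p.$$
Take $\mathcal G=\mathcal G_1\cap\{\sum_i\Gamma_i(\xi,\xi)\le\bar p/2\}$. This removes at most $32\alpha^2$ more probability.

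On $\mathcal G\times\mathcal G$, the Cauchy–Schwarz inequality shows that $V=\sum_i\Gamma_i(\xi,\xi')$ satisfies $|V|\le\bar p/2$. Therefore
$$\prod_i(1+\Gamma_i)\le e^V\le1+V+2\sum_{p=2}^{\bar p}\frac{|V|^p}{p!}.$$
The right side is nonnegative for every real $V$, so we may again drop the indicator of $\xi$. By (13), its mean in $\xi$ is at most $1+2\sum_{p\ge2}(e\sqrt\alpha)^p$.

In both cases $\mathbb E^{\rm ind}\tilde\ell^2\le1+C\alpha$ and $\Pr(\mathcal G^c)\le C\sqrt\alpha$. Consequently
$$2\,\mathrm{TV}\le\Pr(\mathcal G^c)+\{C\alpha+2\Pr(\mathcal G^c)\}^{1/2}\le C\alpha^{1/4}.\qquad∎$$

### B.3 Proof of Lemma 3(b)

Let $0\le g\le1$ be even with mean $\bar g>0$. Put $h=\log(e/\bar g)$ and $u=U_\epsilon g/\bar g$. We first show that
$$\mathbb E[-\log u]\le C\epsilon^2h^2.\tag{15}$$

Suppose $12\epsilon h\le1$. By (8), $\|U_{1/(2h)}g/\bar g\|_2^2\le e$. Since $g$ is even, $v_0=U_{6\epsilon}g/\bar g$ satisfies $\|v_0-1\|_2^2\le2(12\epsilon h)^2$. As $\mathbb Eu=1$, we have $\mathbb E[-\log u]\le\mathbb E[(u-1)^2/u]$. Now (7), with $v_1=1$, gives (15).

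Suppose instead $12\epsilon h>1$. Reverse hypercontractivity gives $\|U_\epsilon g\|_0\ge\|g\|_{1-\epsilon}\ge\bar g^{1/(1-\epsilon)}$. Hence $\mathbb E[-\log u]\le2\epsilon h\le24\epsilon^2h^2$.

Condition on the shared randomness. Given the inputs, the probability of a transcript $w$ factors over the clients. Averaging over the signs gives even functions $0\le g_{iw}\le1$ with
$$\mathbb P(w)=\mathbb E_\xi\prod_iU_\epsilon g_{iw}(\xi),\qquad \mathbb P^{\rm ind}(w)=\prod_i\bar g_{iw}.$$
Jensen's inequality and (15) yield
$$\mathrm{KL}(\mathbb P^{\rm ind}\,\|\,\mathbb P)\le C\epsilon^2\sum_i\mathbb E^{\rm ind}\log^2(e/\bar g_{iw}).$$
If client $i$ is replaced by a source of fair bits, then $w$ has probability at least $2^{-b}\prod_{l\ne i}\bar g_{lw}$. Summing over $w$ gives $\mathbb E^{\rm ind}[1/\bar g_{iw}]\le2^b$. By Markov's inequality, $\log(1/\bar g_{iw})$ exceeds $b+s$ with probability at most $e^{-s}$. Each expectation in the last display is thus at most $Cb^2$. Pinsker's inequality completes the proof. ∎

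## Appendix C Proof of Theorem 4

### C.1 Upper bounds

**Votes.** The probabilities in Algorithm 1 are valid because $|g_j-\bar g|\le2r$. By Lemma 1, the $k$-th increment of $g$ has mean at least $\eta\delta_k/4$ for $k\le K$, and at most $-\eta\delta_k/4$ otherwise. Every client therefore votes for $K$ more often than for any other value, by a margin of at least
$$\Delta=\frac{\eta\delta_r}{8r(r+1)}.$$
Hoeffding's inequality bounds the error probability by $re^{-m\Delta^2/2}$. Thus $m\ge CL^r/\eta^2$ suffices, which proves the upper bounds in (a).

**One bit and private masks.** Form $r$ groups, and let group $k$ send $\mathcal Q(S_{ik})$. The server counts the groups whose average exceeds $\delta_k/2$. By (3) and Lemma 1, the decoded messages have bounded variance. Chebyshev's inequality shows that $m\ge CL^r$ suffices. The $S_{ik}$ do not change when a client rotates its covariates, so the same bound holds in (c).

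It remains to attain $CL\max(1,d/b)$. If $L=1$, the one-bit protocol does so. We therefore assume $\tau<\sqrt d$.

**Sketches with $b\ge2Hr$.** Let $\mathbf V$ be an orthonormal basis of $\mathcal T$. For any $r\le q\le d$, with probability at least $0.9$,
$$c\frac qd\mathbf I_K\preceq\mathbf V^{\mathrm T}\mathbf R\mathbf R^{\mathrm T}\mathbf V\preceq C\frac qd\mathbf I_K,\qquad \max_{j\le q}\|\mathbf V^{\mathrm T}\mathbf R\mathbf e_j\|^2\le\frac C{\sqrt d}.\tag{16}$$
The upper bounds follow from Markov's inequality, since $\mathbb E\|\mathbf V^{\mathrm T}\mathbf R\|_{\rm F}^2=Kq/d$ and $\mathbb E\sum_j\|\mathbf V^{\mathrm T}\mathbf R\mathbf e_j\|^4\le3r^2/d$.

For the lower bound, $\mathbf R^{\mathrm T}\mathbf V$ is distributed as $\mathbf N_1(\mathbf N^{\mathrm T}\mathbf N)^{-1/2}$, where $\mathbf N$ is a $d\times K$ standard Gaussian matrix with first $q$ rows $\mathbf N_1$. With probability at least $0.95$, we have $\|\mathbf N\|_{\rm F}^2\le Cd$ and $\mathbf N_1^{\mathrm T}\mathbf N_1\succeq cq\mathbf I$. The last inequality follows from Chebyshev's inequality for large $q$, and from almost sure full rank for the finitely many other $q$.

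Condition on an $\mathbf R$ satisfying (16). The entries of $\mathbf F_i\mathbf R$ are at most $C\sqrt\tau\,d^{-1/4}\le C$ in modulus. By (6), the entries of $\mathbf X_{il}\mathbf R$ have bounded third moments. Quantization errors are conditionally independent and centered, so (3) gives $\operatorname{var}\langle\mathbf A,\mathbf Z_j\rangle\le C\|\mathbf A\|_{\rm F}^2$. The matrices $\mathbf Z_j$ are independent.

Put $t=m_0\tau q/d$. By (2) and (16), the matrix
$$(\mathbb E\mathbf Z_{2l-1})^{\mathrm T}\mathbb E\mathbf Z_{2l}=\sum_{i\in\text{group }l}\mathbf R^{\mathrm T}\mathbf F_i^{\mathrm T}\mathbf F_i\mathbf R$$
has the $K$-dimensional range $\mathbf R^{\mathrm T}\mathcal T$ and nonzero eigenvalues in $[c_1t,Ct]$. This fixes $c_1$. By (1), $\mathbb ED_k\ge(c_1t)^k$ for $k\le K$, and $\mathbb ED_k=0$ otherwise.

Apply (5) with $p=2$, $\phi=C\sqrt t$ and $\nu=C(m_0q)^{1/4}$. If $m_0q\ge Ld$, then
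$$\|D_k-\mathbb ED_k\|_2\le(\phi+\nu)^{2k}-\phi^{2k}\le Ct^k\Big(\frac{Ld}{m_0q}\Big)^{1/4}.$$
By Chebyshev's inequality, Algorithm 2 succeeds when $m\ge CLd/q$.

**Sketches with $b<2Hr$.** Take $q=r$. For each client, draw a shared uniform pair $(u,v)\in[r]^2$. The client quantizes the $(u,v)$ entry of $\mathbf R^{\mathrm T}\mathbf X_{i1}^{\mathrm T}\mathbf X_{i2}\mathbf R$, which has bounded third moment on (16). The server multiplies each value by $r^2\mathbf e_u\mathbf e_v^{\mathrm T}$ and averages.

The average has mean squared Frobenius error at most $C/m$. Its mean has rank $K$ and nonzero singular values at least $c\tau/d$. Thresholding singular values therefore succeeds when $m\ge Cd^2/\tau^2=CLd$. This completes the upper bound in (b).

### C.2 Lower bounds

If $L<L_0$, all the lower bounds follow from $m\ge1$. Assume $L\ge L_0$, with $L_0$ large enough that $\epsilon_0\le1/2$.

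**Votes.** Suppose a vote succeeds for identical clients, whose votes have law $w=(w_0,\dots,w_r)$. Fix $k\ne K$, and let $w'$ exchange the entries $K$ and $k$. The output is $K$ with probability at least $3/4$ under $w$. By symmetry, it is $K$ with probability at most $1/4$ under $w'$.

If $w_K\le w_k$, every list of votes that can elect $K$ is at least as likely under $w'$ as under $w$. This is impossible, so $w_K$ is the largest entry and $w_K\ge1/(r+1)$.

The Hellinger affinity of $w$ and $w'$ is $1-(\sqrt{w_K}-\sqrt{w_k})^2$. Therefore
$$\tfrac14\le\mathrm{TV}(w^{\otimes m},w'^{\otimes m})^2\le2m(\sqrt{w_K}-\sqrt{w_k})^2,$$
and so $w_K-w_k\ge\{8m(r+1)\}^{-1/2}$.

Every law (4) with $\boldsymbol\Xi^{\mathrm T}\boldsymbol\Xi=d\mathbf I$ is admissible. Average the last inequality over the uniform prior of Lemma 2. The mean of $1\{\text{vote}=r\}-1\{\text{vote}=r-1\}$ then differs between $\bar P_1$ and $\bar P_0$ by at least $c/\sqrt m$. By the Cauchy–Schwarz inequality and Lemma 2, it differs by at most $CL^{-r/2}$. Hence $m\ge cL^r$.

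**Private masks.** Fix $\boldsymbol\Xi$ with $\boldsymbol\Xi^{\mathrm T}\boldsymbol\Xi=d\mathbf I$, and draw independent Haar matrices $\mathbf O_i$. The masked samples have law $\bar P_j^{\otimes m}$ for the uniform prior. For either prior, Lemma 2 and Pinsker's inequality give
$$\mathrm{TV}(\bar P_0^{\otimes m},\bar P_1^{\otimes m})\le C(m/L^r)^{1/2}.\tag{17}$$
Success requires this distance to be at least $1/2$, which proves (c).

**Bit constraints.** Draw one Gaussian $\boldsymbol\Xi$ and independent Haar matrices $\mathbf O_i$. Since $\mathbb E\|\boldsymbol\Xi^{\mathrm T}\boldsymbol\Xi/d-\mathbf I\|_{\rm F}^2=r(r+1)/d$, the eigenvalues of $\boldsymbol\Xi^{\mathrm T}\boldsymbol\Xi/d$ lie in $[1/2,3/2]$ with probability at least $0.98$. On that event, the nonzero eigenvalues of $\mathbf T$ lie in $[\lambda,3r^2\lambda]$ and $K=r-1+j$. A successful protocol must therefore have transcript laws with
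$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge0.46.\tag{18}$$

The clients can simulate this experiment from the inputs of Lemma 3, with $\xi=\boldsymbol\Xi$, $d'=dr$ and $\epsilon=\epsilon_0$. Client $i$ draws its labels and $\mathbf O_i$, computes $\mathbf G_i$ from (9), and forms
$$\epsilon_0^{-1/2}Y_i\mathbf G_i+\mathbf Z_i'.$$
Here $Y_i$ is viewed as a $d\times r$ matrix, and the rows of $\mathbf Z_i'$ are independent $N(0,\mathbf I_n-(\epsilon_0^{-1}-1)\mathbf G_i^{\mathrm T}\mathbf G_i)$ vectors. This covariance is positive semidefinite by (9). The result is $\zeta_i\boldsymbol\Xi\mathbf G_i$ plus standard Gaussian noise, and $\zeta_i\mathbf O_i$ is again Haar distributed.

With independent copies of $\xi$, the same simulation produces $\bar P_j^{\otimes m}$ for the Gaussian prior. Apply Lemma 3(a) for both values of $j$, together with (17) and $\epsilon_0^2\asymp1/(Ld)$. For a one-round protocol, the triangle inequality gives
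$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le C\Big(\frac{m\min(b,d)}{Ld}\Big)^{1/4}+C\Big(\frac m{L^r}\Big)^{1/2}.$$
Together with (18), this proves the lower bound in (b).

For many rounds, Lemma 3(b) replaces the first term by $C\{mb^2/(Ld)\}^{1/2}$, so $m\ge c\min(L^r,Ld/b^2)$. Pooled data can simulate any protocol, so also $m\ge m_\infty\ge cL$. These two bounds prove (d). ∎
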